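# Prescribed phase boundaries in optimal Bayesian inference with dependent signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the inference of a finite-rank tensor with an additional linear channel of strength $h$, Chen and Issa proved that the overlap concentrates at each positive definite $h$ where the limit free energy is differentiable. We study the remaining null set under their general hypotheses, which allow bounded signals with dependent rows. Fix any rank, any nonzero interaction of order at least two, and any positive signal-to-noise ratio. We show that every $C^{2,\alpha}$ hypersurface with definite normal is, locally and for a suitable signal, exactly the set where concentration fails. An indefinite normal is impossible. The exceptional set can also be dense at all positive signal-to-noise ratios, with an initial condition that is $C^{1,\alpha}$ for every $\alpha<1$. Finally, we identify a closed convex cone containing the Hessian of every locally $C^2$ limit. Each $C^{2,\alpha}$ germ with Hessian in the interior of this cone occurs, up to a positive factor and an affine term. When the rank is part of the input, it is undecidable which quadratic germs occur.

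**Contents.** 1. Introduction. 2. Non-concentration of overlap. 3. Intersections of flags. 4. Initial conditions from codes. 5. Phase boundaries. 6. Smooth limits. 7. Failure of short-time regularity.

## 1. Introduction

The limit free energy of finite-rank tensor inference solves a Hamilton–Jacobi equation on the cone of positive semi-definite matrices [9]. Chen and Issa [8] showed that the overlap concentrates at every interior point where this solution is differentiable. The exceptional points form a null set. This set is empty for a short time if the initial condition has bounded second derivatives.

One might hope that the Bayesian structure forces much more: that the exceptional set is nowhere dense, or consists of analytic surfaces, or has curvature of a fixed sign. We show that none of this follows from the general hypotheses of [8]. For a $C^{2,\alpha}$ hypersurface whose normal is an invertible matrix, the only local restriction is that this matrix be definite.

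The examples are built from codes. A receiver whose channel has strength $h$ decodes an initial portion of each of several messages. The free energy is then a Legendre transform of the joint entropy of these portions. The main work is to prescribe that entropy as a function of their lengths, which we do with ideas from secret sharing.

### 1.1. Setting and the main results

Let $S^D$ be the space of real symmetric $D\times D$ matrices, with $a\cdot b=\operatorname{tr}(a^\intercal b)$. The positive semi-definite and positive definite cones are $S^D_+$ and $S^D_{++}$, and $a\le b$ means $b-a\in S^D_+$. We write $s_+=\max(s,0)$. For $\alpha\in(0,1)$, we denote by $\|\cdot\|_{k,\alpha}$ the $C^{k,\alpha}$ norm on the whole space.

Fix $D\ge1$, $p\ge2$, and a nonzero matrix $A$ with $D^p$ rows. A signal $X\in\mathbb R^{N\times D}$ with law $P_N$ is observed through
$$Y=\sqrt{\frac{2t}{N^{p-1}}}\,X^{\otimes p}A+W,\qquad \bar Y=X\sqrt{2h}+Z,$$
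where $W$ and $Z$ are independent standard Gaussian matrices. Set
$$H_N(\mathbf x)=\sqrt{\frac{2t}{N^{p-1}}}\,(\mathbf x^{\otimes p}A)\cdot Y-\frac{t|\mathbf x^{\otimes p}A|^2}{N^{p-1}}+\sqrt{2h}\cdot\mathbf x^\intercal\bar Y-h\cdot\mathbf x^\intercal\mathbf x,$$
$$F_N(t,h)=\frac1N\log\int e^{H_N}\,dP_N,\qquad \bar F_N=\mathbb EF_N.$$
The bracket $\langle\cdot\rangle$ is the posterior average over $\mathbf x$, and $Q=X^\intercal\mathbf x/N$ is the overlap. We call the signal *admissible* if it satisfies the hypotheses of [8]:

- **(H1)** The entries of $X$ lie in $[-1,1]$.
- **(H2)** $\bar F_N(0,\cdot)$ converges pointwise to a $C^1$ function $\psi$ on $S^D_+$, the *initial condition*.
- **(H3)** $\mathbb E\sup_K|F_N-\bar F_N|^2\to0$ for each compact $K\subset[0,\infty)\times S^D_+$.

Put $\mathsf H(q)=AA^\intercal\cdot q^{\otimes p}$ and $\psi^*(q)=\sup_{k\in S^D_+}\{k\cdot q-\psi(k)\}$. Gradients of free energies are taken in $h$.

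**Theorem 1.1** ([9] and [8, Theorem 1.3]). *For an admissible signal, $\bar F_N$ converges to*
$$f(t,h)=\max_{q\in S^D_+}\{q\cdot h-\psi^*(q)+t\mathsf H(q)\}.\tag{1.1}$$
*Let $\Sigma_t$ be the set of $h\in S^D_{++}$ at which $f(t,\cdot)$ is not differentiable. If $t>0$ and $h\in S^D_{++}\setminus\Sigma_t$, then $\mathbb E\langle|Q-\nabla f(t,h)|\rangle\to0$.*

For $M\ge2$, let $\mathcal G_{\alpha,M}$ be the set of $G:S^D\to\mathbb R$ with $\nabla G\ge M^{-1}I$ everywhere and $\|\nabla G\|_{1,\alpha}\le M$.

**Theorem 1.2** (The exceptional set). *Let $D\ge1$, $p\ge2$ and $A\ne0$.*

1. *Let $t>0$, $G\in\mathcal G_{\alpha,M}$, and let $K\subset S^D_{++}$ be compact. There are an admissible signal, a smooth function $f_0$, and $\varepsilon>0$ such that*
$$f(t,\cdot)=f_0+\varepsilon G_+\quad\text{in a neighborhood of }K.$$
*In particular, $\Sigma_t\cap K=\{G=0\}\cap K$.*
2. *For every admissible signal and every $t>0$, a $C^1$ hypersurface contained in $\Sigma_t$ has a semi-definite normal at each point.*
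3. *There is an admissible signal such that $\nabla\psi$ is Hölder continuous of every order less than one, and $\Sigma_t$ is dense in $S^D_+$ for every $t>0$.*

*Moreover, the signals in (1) and (3) can be chosen so that*
$$\liminf_{N\to\infty}\ \inf_{a\in\mathbb R^{D\times D}}\mathbb E\langle|Q-a|\rangle>0\qquad\text{for all }t>0\text{ and }h\in\Sigma_t.\tag{1.2}$$

A $C^{2,\alpha}$ hypersurface with definite normal is locally the zero set of a function in some $\mathcal G_{\alpha,M}$. To see this, cut off the nonlinear part of a defining function. Hence *a $C^{2,\alpha}$ hypersurface in $S^D_{++}$ with invertible normal is locally a phase boundary if and only if its normal is definite*.

The second result describes $f$ away from $\Sigma_t$. Let $\mathcal H$ be the closure of the set of quadratic forms
$$S^D\ni a\longmapsto\operatorname{tr}\big[(\mathsf C(I_n\otimes a))^2\big],\qquad n\ge1,\quad\mathsf C\in S^{nD}_+.\tag{1.3}$$
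Taking block-diagonal $\mathsf C$ shows that $\mathcal H$ is a convex cone. Say that a function $g$ *occurs at* $(t,h_0)$ if, for some admissible signal and some $\varepsilon>0$, the function $f(t,\cdot)-\varepsilon g$ is affine near $h_0$.

**Theorem 1.3** (Smooth limits). *Let $p\ge2$, $A\ne0$, $t>0$ and $h_0\in S^D_{++}$.*

1. *If a $C^2$ function $g$ occurs at $(t,h_0)$, then $\nabla^2g(h_0)\in\mathcal H$.*
2. *The cone $\mathcal H$ has nonempty interior. Every $C^{2,\alpha}$ function $g$ with $\nabla^2g(h_0)\in\operatorname{int}\mathcal H$ occurs at $(t,h_0)$.*
3. *No algorithm decides, given $D$ and a rational quadratic form $g$ on $S^D$, whether $g$ occurs at $(1,I)$ in the matrix model $\mathsf H(q)=|q|^2$.*

*Proof of Theorems 1.2 and 1.3.* The parts of Theorem 1.2 follow from Proposition 5.1, Lemma 2.2 and Proposition 7.1, respectively. Proposition 2.1 supplies the signals and (1.2). Theorem 1.3 consists of Propositions 6.1 and 6.2. ∎

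Our signals have dependent rows, and we make no claim under the i.i.d. hypothesis (HS) of [8]. For $D\ge2$, the local characterization of phase boundaries fails for $C^{1,\alpha}$ hypersurfaces. Indeed, by convexity and [1], countably many $C^2$ hypersurfaces cover $\Sigma_t$ up to zero area, and some $C^{1,\alpha}$ graphs admit no such cover [2]. We leave open the class $C^2$ and the case of singular semi-definite normals.

### 1.2. Other related works

Barbier [5] proved overlap concentration after averaging over the side channel. In rank one, Lelarge and Miolane [17] identified the limit error outside a countable set of signal-to-noise ratios.

The closest earlier examples concern codes over a scalar Gaussian channel. Good codes produce a jump of the mean-square error [21, 19], and superposition codes produce several jumps [6]. We know of no earlier result that prescribes a phase boundary in a matrix parameter or characterizes the local limits. In symbolic dynamics, transitions and pressure functions can be prescribed [15, 14]. In the present model, Theorems 1.2(2) and 1.3(1) are obstructions beyond convexity.

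On diagonal matrices, (1.3) gives the completely positive semi-definite matrices studied in [10, 16]. Theorem 1.3(3) combines our realization result with [22] and $\mathrm{MIP}^*=\mathrm{RE}$ [13].

Several ideas in the construction have earlier sources. Lemma 3.2 is a generic truncation, as in [18]. The two steps of Lemma 3.3 are inspired by amortized conditional disclosure of secrets [4, 3] and by elliptic secret sharing [7]. We also use secret sharing for a general access structure [12] and random coding in the manner of [23]. We prove the versions that we need.

## 2. Non-concentration of overlap

For a random matrix $X\in[-\frac12,\frac12]^{n\times D}$, the averaged free energy at $t=0$ is
$$\psi_X(h)=\frac1n\Big(h\cdot\mathbb E[X^\intercal X]-\mathrm I(X;X\sqrt{2h}+Z)\Big),$$
where $\mathrm I$ is the mutual information. These functions are uniformly Lipschitz and $C^1$ on $S^D_+$, and they are smooth on $S^D_{++}$. Let $\mathcal F$ be the set of their locally uniform limits, and let $\mathcal F^1=\mathcal F\cap C^1(S^D_+)$. The set $\mathcal F$ contains $0$. It is convex, since we can stack independent matrices.

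**Proposition 2.1.** *Every $\psi\in\mathcal F^1$ is the initial condition of an admissible signal satisfying (1.2).*

We recall from [9, Section 2] that $\bar F_N$ is convex and Lipschitz uniformly in $N$. Also,
$$\nabla\bar F_N=\mathbb E\langle Q\rangle=N^{-1}\mathbb E\big[\langle\mathbf x\rangle^\intercal\langle\mathbf x\rangle\big]\quad\text{is nondecreasing in $t$ and in $h$.}\tag{2.1}$$
Kronecker products preserve positive semi-definiteness and positive definiteness. Therefore
$$\nabla\mathsf H(q)\ge0\ \text{ for }q\in S^D_+,\qquad\nabla^2\mathsf H(q)(a,a)>0\ \text{ for }q,a\in S^D_{++}.\tag{2.2}$$

**Lemma 2.2.** *For an admissible signal, the subdifferential of $f(t,\cdot)$ at $h\in S^D_{++}$ has a least element $q^-(h)$ and a greatest element $q^+(h)$. Every $C^1$ hypersurface in $\Sigma_t$ has semi-definite normals.*

*Proof.* By convexity and (2.1), $\nabla f(t,\cdot)$ is nondecreasing where it exists. Subgradients are convex combinations of limits of gradients. So if $h'-h\in S^D_{++}$, every subgradient at $h'$ dominates every subgradient at $h$. Limit points of subgradients at $h\pm sI$, as $s\downarrow0$, give $q^\pm(h)$.

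Along a curve with positive definite velocity, the open intervals $(\operatorname{tr}q^-,\operatorname{tr}q^+)$ are disjoint. Such a curve therefore meets $\Sigma_t$ in a countable set. An indefinite matrix is orthogonal to some positive definite matrix, so a hypersurface with an indefinite normal contains such a curve. ∎

*Proof of Proposition 2.1.* **Step 1.** Choose $X^{(l)}$, with $n_l$ rows, such that $\psi_{X^{(l)}}\to\psi$. Let $l=l(N)\to\infty$ with $n_l\le\sqrt N$ for large $N$. For $\sigma=\pm1$, let $X^\sigma$ begin with $\lfloor\sqrt N\rfloor$ rows equal to $\sigma e_1/2$. Continue with as many independent copies of $X^{(l)}$ as fit, and finish with zero rows. The corresponding free energy $F_N^\sigma$ satisfies (H2), with limit $\psi$.

Given the signal, $F_N^\sigma$ is $CN^{-1/2}$-Lipschitz in $(W,Z)$. The signal $X$ enters $H_N$ only through
$$2tN\,AA^\intercal\cdot(\mathbf x^\intercal X/N)^{\otimes p}+2h\cdot\mathbf x^\intercal X.$$
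Resampling one block thus changes $F_N^\sigma$ by at most $Cn_l/N$. The Gaussian Poincaré and Efron–Stein inequalities give $\operatorname{Var}F_N^\sigma\le CN^{-1/2}$.

Under (H1), any $F_N$ is Lipschitz in $(\sqrt t,\sqrt h)$ on bounded sets, with constant at most
$$C\Big(1+N^{-1/2}|Z|+N^{-(p+1)/2}\sup_{\mathbf x\in[-1,1]^{N\times D}}|W\cdot\mathbf x^{\otimes p}A|\Big).$$
This is bounded in $L^2$, by the usual net bound on the injective norm of a Gaussian tensor. Hence pointwise concentration in $L^2$ implies (H3). In particular, $\bar F_N^\pm\to f$ locally uniformly.

**Step 2.** Choose $\eta_N\in(0,\frac12]$ tending to zero so slowly that $\bar F_N^\pm-f=o(\eta_N)$ on every compact set. Let $\sigma$ be a uniform sign, put $\lambda=1+\sigma\eta_N$, and take $X=\sqrt\lambda X^\sigma$. The posterior probability of the true sign is
$$\pi=\tfrac12\exp\big(NF_N^\sigma(\lambda^pt,\lambda h)-NF_N(t,h)\big).$$
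Conditioning on the observations gives $\mathbb P(\pi\le u)\le2u$. Thus $\log\pi$ is bounded in $L^2$, and $F_N(t,h)\to f(t,h)$ in $L^2$. So $X$ is admissible, with initial condition $\psi$.

For $h\in S^D_{++}$, the first $\lfloor\sqrt N\rfloor$ rows of $\bar Y$ determine $\sigma$ with probability tending to one. Hence $\pi\to1$ in probability, and
$$\mathbb E[\langle Q\rangle\mid\sigma]=\nabla\bar F_N^\sigma(\lambda^pt,\lambda h)+o(1).$$
For $\sigma=1$, monotonicity and convexity give
$$h\cdot\nabla\bar F_N^+(\lambda^pt,\lambda h)\ge\frac{\bar F_N^+(t,\lambda h)-\bar F_N^+(t,h)}{\eta_N}\longrightarrow h\cdot q^+(h).$$
For $\sigma=-1$, the same argument gives the upper bound $h\cdot q^-(h)+o(1)$. By Jensen's inequality, the left side of (1.2) is at least $h\cdot(q^+-q^-)/(2|h|)$. This is positive on $\Sigma_t$. ∎

We will evaluate (1.1) through its characteristics.

**Lemma 2.3.** *For an admissible signal and $h\in S^D_{++}$, the number $f(t,h)$ is the maximum of*
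$$\psi(k)+q\cdot(h-k)+t\mathsf H(q)$$
*over the solutions of $q=\nabla\psi(k)$, $k=h+t\nabla\mathsf H(q)$. If $h\notin\Sigma_t$, then $q=\nabla f(t,h)$ gives such a solution.*

*Proof.* If $q=\nabla\psi(k)$, then $\psi^*(q)=q\cdot k-\psi(k)$. So each displayed value is at most $f(t,h)$.

Let $q$ maximize (1.1), and put $k=h+t\nabla\mathsf H(q)\in S^D_{++}$. Moving from $q$ toward $q'\in S^D_+$ and using the convexity of $\psi^*$, we get $(q'-q)\cdot k\le\psi^*(q')-\psi^*(q)$. By (1.1) at time zero, $q\cdot k-\psi^*(q)=\psi(k)$. Hence $q=\nabla\psi(k)$. Finally, every maximizer of (1.1) is a subgradient of $f(t,\cdot)$ at $h$. ∎

## 3. Intersections of flags

For $x\in\mathbb R^m$, write $\bar x=\sum_jx_j$. Let $\Omega$ be a product of $m$ subsets of $\mathbb R$. Unless stated otherwise, $\Omega=[0,1]^m$.

A *flag system* consists of a finite-dimensional $\mathbb Q$-vector space $V$, a subspace $V_0$, and nonincreasing families of subspaces $V_j(\cdot)$ for $1\le j\le m$. For $x\in\Omega$, set
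$$V(x)=\bigcap_{j=1}^mV_j(x_j),\qquad R(x)=-\dim V(x),\qquad\gamma(x)=\dim(V(x)\cap V_0)-\dim V(x).$$
Think of an observer who knows a vector modulo each $V_j(x_j)$. Up to constants, $R$ measures what the observer knows, and $\gamma$ measures what the observer knows about the class of the vector modulo $V_0$.

Let $\mathcal E$ be the closure of the set of functions $\lambda R+b$. Let $\mathcal P$ be the closure of the set of pairs $(\lambda R+b,\lambda\gamma+b')$. Here $\lambda>0$, $b,b'\in\mathbb R$, and the topology is that of pointwise convergence.

Direct sums show that both sets are convex cones, so they are stable under averages of bounded measurable families. They are also stable under nondecreasing changes of each coordinate. Every nondecreasing function of one coordinate belongs to $\mathcal E$. If $R\in\mathcal E$, then $(R,0)\in\mathcal P$.

Set $\Pi(x)=-(3m-\bar x)^2$.

**Proposition 3.1.** *For all $m,\alpha,M$, there is $\Lambda$ with the following property. If $\gamma:\mathbb R^m\to\mathbb R$ satisfies*
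$$\partial_j\gamma\ge M^{-1}\ \text{ for all }j,\qquad\|\nabla\gamma\|_{1,\alpha}\le M,\tag{3.1}$$
*then $\lambda\Pi-\gamma_+\in\mathcal E$ for all $\lambda\ge\Lambda$.*

The first lemma creates the kink.

**Lemma 3.2.** *If $(R,\gamma)\in\mathcal P$, then $R$, $R-\gamma$ and $R-\gamma_+$ belong to $\mathcal E$.*

*Proof.* The first claim is immediate, and the second follows by restricting the flags to $V_0$. For the third, approximation and direct sums reduce the task to showing that $R-(\gamma+i)_+\in\mathcal E$ for a flag system and an integer $i$.

If $i\le0$, this function is $R$. If $i>0$, let $V'$ be the common kernel of $i$ generic linear forms vanishing on $V_0$. There are finitely many distinct subspaces $V(x)$, and for all of them
$$\dim(V(x)\cap V')=\max\{\dim V(x)-i,\ \dim(V(x)\cap V_0)\}.$$
Restricting the flags to $V'$ gives the required function, up to a constant. ∎

The next lemma inserts an arbitrary pattern on a grid. Its essential feature is that the coefficient $2^{m+1}$ does not depend on the size of the grid.

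**Lemma 3.3.** *Let $\Omega=\prod_{j=1}^m\{0,\dots,n_j\}$, $L=\sum_jn_j$, and $P:\Omega\to\{0,1\}$. There is a flag system with $V_j(0)=V$ for all $j\ge1$ such that, for some $\lambda>0$ and $b\in\mathbb R$,*
$$\dim V(y)=\lambda\big(2^{m+1}(L+\tfrac12-\bar y)^2-P(y)\big)+b.$$

*Proof.* **Step 1.** We construct a space $U$ of dimension $2^m\lambda$ and endomorphisms $B_j(y_j)$ of $U$ such that
$$\dim\ker B(y)=\lambda(1-P(y)),\qquad B(y)=\sum_jB_j(y_j).\tag{3.2}$$

Let $\mathcal W=\prod_j\mathbb F_2^{n_j+1}$ and $\lambda=|\mathcal W|$. Denote the basis of the $j$th factor by $e_{j,0},\dots,e_{j,n_j}$. Let $\mu:\mathcal W\to\mathbb F_2$ be the multilinear form with $\mu(e_{1,y_1},\dots,e_{m,y_m})=P(y)$.

Take a closed walk of length $2^m$ through all the vertices of $\{0,1\}^m$, and let $j(i)$ be the direction of its $i$th step. Let $U$ be the space of functions $u:(\mathbb Z/2^m\mathbb Z)\times\mathcal W\to\mathbb Q$, and define
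$$(B(y)u)(i,w)=u\big(i+1,\ w+e_{j(i),y_{j(i)}}\big)-(-1)^{\mu(w)}u(i,w).$$
Each component depends on only one coordinate of $y$, so $B(y)$ is a sum as in (3.2).

The equation $B(y)u=0$ propagates values around $\lambda$ disjoint cycles of length $2^m$. Along one cycle, the second argument visits the points $w+\sum_{j\in J}e_{j,y_j}$, once for each $J\subset\{1,\dots,m\}$. By multilinearity over $\mathbb F_2$, the values of $\mu$ at these points sum to $P(y)$. The product of the signs around the cycle is therefore $(-1)^{P(y)}$. Each cycle contributes one dimension to the kernel if $P(y)=0$, and none otherwise. This proves (3.2).

**Step 2.** On $U^2=U\oplus U$, define
$$\mathsf N_j(i)(u,u')=(0,B_j(i)u),\qquad\mathsf N(y)=\sum_j\mathsf N_j(y_j).$$
The product of any two of these maps is zero. Together with the scalars, they generate a commutative ring. Over this ring, consider the monic polynomials
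$$\mathsf Q_{j,l}(z)=\prod_{i=1}^l\Big(z^2+\big(\mathsf N_j(i)-\mathsf N_j(i-1)\big)z-j\Big).$$
Modulo nilpotents, $\mathsf Q_{j,l}$ equals $(z^2-j)^l$. Two of these polynomials with different $j$ thus generate the unit ideal. Consequently, an element of $U^2[z]$ is divisible by every $\mathsf Q_{j,y_j}$ if and only if it is divisible by
$$\mathsf Q=\prod_j\mathsf Q_{j,y_j}=z^{2\bar y}+(\mathsf N(y)-\mathsf N(0))z^{2\bar y-1}+\cdots.$$

For an integer $s\in[0,L]$, set
$$V=\{F\in U^2[z]:\ \deg F\le2s,\ F_{2s-1}+\mathsf N(0)F_{2s}=0\},\qquad V_j(l)=V\cap\mathsf Q_{j,l}U^2[z].$$
Subscripts on $F$ denote coefficients, and coefficients of negative index are zero. If $\bar y>s$, then $V(y)=0$. Otherwise put $d=2(s-\bar y)$. Then $V(y)$ consists of the products $\mathsf Qr$ with
$$\deg r\le d,\qquad r_{d-1}+\mathsf N(y)r_d=0.$$
Its dimension is $4(s-\bar y)\dim U$ if $\bar y<s$, and $\dim U+\dim\ker B(y)$ if $\bar y=s$.

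Take the direct sum of these systems over $s$. The result follows from (3.2) and
$$\sum_{s=0}^L(s-\bar y)_+=\tfrac12(L+\tfrac12-\bar y)^2-\tfrac18.\qquad∎$$

We now use this construction at all dyadic scales.

**Lemma 3.4.** *We have $\Pi\in\mathcal E$. If $g:\mathbb R^m\to\mathbb R$ has $\|g\|_{2,\alpha}<\infty$, there are $\lambda_1,\lambda_2\in[0,C_{m,\alpha}\|g\|_{2,\alpha}]$ such that*
$$(\lambda_1\Pi,\ g+\lambda_2\bar x)\in\mathcal P,\qquad\lambda_1\Pi-g\in\mathcal E.$$

*Proof.* Let $P:\{0,\dots,n\}^m\to\{0,1\}$. Apply Lemma 3.3 in $m+1$ variables to $(y,y')\mapsto y'(1-P(y))$, with $y'\in\{0,1\}$. Use $V_{m+1}(1)$ as the subspace $V_0$. We obtain
$$\big(-2^{m+2}(a-\bar y)^2,\ P(y)+2^{m+3}\bar y\big)\in\mathcal P\tag{3.3}$$
on the grid, with $a=mn+\frac32$. Adding a positive multiple of $(\bar y,0)$ gives all larger $a$. By convexity, $P$ may take any values in $[0,1]$.

Now let $P:\mathbb R^m\to[0,1]$ be continuous, and let $b_n$ be the uniform density on $[0,1/n]^m$. Let $\xi$ be uniform on $[0,1)^m$. Apply (3.3) to $y\mapsto P((y-\xi)/n)$, with $a=3mn+\bar\xi-m/2$, and substitute $y=\lfloor nx+\xi\rfloor$. The vector $\theta=nx+\xi-y$ is uniform on $[0,1)^m$, and
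$$\frac{y-\xi}n=x-\frac\theta n,\qquad a-\bar y=n(3m-\bar x)+\bar\theta-\frac m2.$$
Averaging over $\xi$ and discarding constants gives
$$\big(2^{m+2}n^2\Pi,\ P*b_n+2^{m+3}n\bar x\big)\in\mathcal P.\tag{3.4}$$
In particular, $\Pi\in\mathcal E$.

Take a Littlewood–Paley decomposition $g=\sum_{l\ge0}g_l$. The Fourier transform of $g_l$ is supported in the ball of radius $2^l$, and $\|g_l\|_\infty\le C2^{-(2+\alpha)l}\|g\|_{2,\alpha}$. Since $\hat b_1$ has no zero on the closed unit ball, there is a real Schwartz function $\kappa$ with $\hat\kappa\hat b_1=1$ near that ball. Thus $g_l=P_l*b_{2^l}$, where
$$P_l=g_l*2^{lm}\kappa(2^l\cdot),\qquad\|P_l\|_\infty\le C\|g_l\|_\infty.$$

Apply (3.4), with $n=2^l$, to an affine rescaling of each $P_l$, and sum. Since $\sum_l4^l\|P_l\|_\infty\le C\|g\|_{2,\alpha}$, we get the claim about $\mathcal P$. Lemma 3.2 then gives $\lambda_1\Pi-g-\lambda_2\bar x\in\mathcal E$, and we add $\lambda_2\bar x$. ∎

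*Proof of Proposition 3.1.* **Step 1.** Let $\omega_n$ be a smooth probability density supported in $[0,1/n]^m$, and put $g=\gamma-\gamma*b_n*\omega_n$. By interpolation, $\|g\|_{2,\alpha/2}\le CMn^{-\alpha/2}$. Fix $n=n(m,\alpha,M)$ so large that Lemma 3.4 gives
$$(\lambda_1\Pi,\ g+\lambda_2\bar x)\in\mathcal P\quad\text{with }\lambda_1,\lambda_2\le M^{-1}.\tag{3.5}$$
Then $P=\gamma-\lambda_2\bar x$ is nondecreasing in each coordinate.

**Step 2.** Let $\mathcal U$ be an upward closed subset of $\{-1,\dots,n\}^m$. Let $V$ consist of the tuples $(s,(r_{u,j})_{u\in\mathcal U,j\le m})$ with $\sum_jr_{u,j}=s$ for every $u$. Set
$$V_0=\{s=0\},\qquad V_j(l)=\{r_{u,j}=0\text{ whenever }u_j\le l\}.$$
Then $V(y)\subset V_0$ exactly when $y\in\mathcal U$. Hence $(R_{\mathcal U},\mathbf 1_{\mathcal U})\in\mathcal P$ on this grid, where $R_{\mathcal U}=-\dim V(\cdot)$ is bounded in terms of $m$ and $n$.

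Up to a constant, $y\mapsto P((y-\xi)/n)$ is the integral of the indicators of its upper level sets, over an interval of length at most $CM$. Substitute $y=\lfloor nx+\xi\rfloor$ and average as before. We obtain $(R_1,P*b_n)\in\mathcal P$ on $[-1/n,1]^m$, with $|R_1|\le C_{m,\alpha,M}$. Extend $R_1$ by zero. Averaging over translations yields
$$(R_1*\omega_n,\ \gamma-g-\lambda_2\bar x)\in\mathcal P\quad\text{on }[0,1]^m.\tag{3.6}$$

**Step 3.** The norm $\|R_1*\omega_n\|_{2,\alpha}$ is bounded in terms of $m,\alpha,M$. By Lemma 3.4, $(\lambda_3\Pi-R_1*\omega_n,0)\in\mathcal P$ for a similarly bounded $\lambda_3$. Add this pair to (3.5) and (3.6), and use $\Pi\in\mathcal E$. We get $(\lambda\Pi,\gamma)\in\mathcal P$ for every $\lambda\ge\lambda_1+\lambda_3$. Lemma 3.2 completes the proof. ∎

## 4. Initial conditions from codes

Hypothesis (H2) forbids a kink at time zero, so we round it off. For $\eta>0$, define the $C^1$ function
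$$\phi_\eta(s)=\frac1{2\eta}\int_{-\eta}^\eta(s-r)_+\,dr=\max_{0\le\beta\le1}\{\beta s+\eta\beta(1-\beta)\}.\tag{4.1}$$
It equals $s_+$ for $|s|\ge\eta$. The maximizer in (4.1) is $\phi_\eta'(s)$.

**Proposition 4.1.** *Fix $\alpha$, $M$, and a compact set $K\subset S^D_{++}$. There are $\varepsilon>0$ and $\psi_0\in C_c^\infty(S^D)$, with $\nabla\psi_0(K)\subset S^D_{++}$, such that the following holds. For every $G\in\mathcal G_{\alpha,M}$ and $\eta>0$, some element of $\mathcal F^1$ equals $\psi_0+\phi_\eta(\varepsilon G)$ on $K$, up to an additive constant.*

Let $\mathsf c(s)$ be the capacity of the Gaussian channel with inputs $\pm\sqrt{2s}$ and unit noise variance. It is attained by the uniform input. It is smooth on $(0,\infty)$ and satisfies $0\le\mathsf c<1$, $0<\mathsf c'\le1$ and $|\mathsf c''|\le2$; see [11]. Given nonzero vectors $v_1,\dots,v_m\in[-\frac12,\frac12]^D$, put
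$$\mathsf v_j(h)=v_j^\intercal hv_j,\qquad c_j(h)=\mathsf c(\mathsf v_j(h)).$$
For a function $R$ on $[0,1]^m$, let $R^\sharp(c)=\sup_{x\in[0,1]^m}\{c\cdot x-R(x)\}$.

**Lemma 4.2.** *If $R\in\mathcal E$ is continuous, then $\mathcal F$ contains the function*
$$h\longmapsto\frac1m\Big(\sum_j\big(\mathsf v_j(h)-c_j(h)\big)+R^\sharp(c(h))+R(0)\Big).\tag{4.2}$$

*Proof.* Since $\mathcal F$ is closed and $R$ is continuous, we may restrict the supremum defining $R^\sharp$ to a grid of mesh $1/\ell$. By approximation on this grid, we may assume that $R(x)=\lambda\operatorname{codim}V(x)$ for a flag system with $V(0)=V$. Reducing its defining equations modulo a large prime preserves these codimensions. We thus work over a finite field $\mathbb F$.

Let $n\to\infty$, and choose $d=d(n)$ with $d\log|\mathbb F|/(\ell n)\to\lambda$. Let $\Xi$ be uniform in $V^d$. For $1\le i\le\ell$, let $\Xi_{j,i}$ be its class modulo $V_j(i/\ell)^d$. For a set $J$ of indices $(j,i)$, the family $\Xi_J$ is uniform on its range. Its entropy is
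$$E_J=\ell nR(x(J))+o(n),\qquad x_j(J)=\ell^{-1}\max\big(\{i:(j,i)\in J\}\cup\{0\}\big).$$

Independently for each $(j,i)$ and each value of $\Xi_{j,i}$, choose a uniform word in $\{\pm1\}^n$. Once these codebooks are fixed, let $X$ have $m\ell$ blocks of $n$ rows. Block $(j,i)$ is the word of $\Xi_{j,i}$ multiplied by $v_j^\intercal$. Each of its rows passes through a binary-input channel of capacity $c_j(h)$. Revealing $\Xi_J$ shows that, for all codebooks,
$$\mathrm I(X;\bar Y)\le\min_J\Big\{E_J+n\sum_{(j,i)\notin J}c_j(h)\Big\}.\tag{4.3}$$

For the opposite bound, let $\mathsf p$ be the likelihood, and write
$$\mathrm I(X;\bar Y)=-\mathbb E\log\Big(\frac1{|V^d|}\sum_{\xi\in V^d}\frac{\mathsf p(\bar Y\mid\xi)}{\mathsf p(\bar Y\mid\Xi)}\Big).$$
Average over the codebooks, and condition on $\Xi$, the transmitted words and $\bar Y$. Suppose that $\xi$ agrees with $\Xi$ exactly on the indices in $J$. Its likelihood ratio then has conditional mean $\exp(-\sum_{(j,i)\notin J}\iota_{j,i})$, where $\iota_{j,i}$ is the information density of block $(j,i)$ under uniform inputs. The proportion of such $\xi$ is at most $e^{-E_J}$. By Jensen's inequality, the averaged mutual information is at least
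$$\mathbb E\min_J\Big\{E_J+\sum_{(j,i)\notin J}\iota_{j,i}\Big\}-m\ell\log2.$$

By the law of large numbers, $\iota_{j,i}/n\to c_j(h)$ in $L^1$. The nonnegative gap in (4.3) therefore has mean $o(n)$. For any finite set of values of $h$, we can choose codebooks for which all these gaps are $o(n)$.

The minimum in (4.3) is attained when $J$ contains an initial segment for each $j$. Its value is
$$\ell n\min_x\Big\{R(x)+\sum_j(1-x_j)c_j(h)\Big\}+o(n).$$
Divide by the number $m\ell n$ of rows. Since the functions $\psi_X$ are uniformly Lipschitz, a diagonal argument gives (4.2). ∎

The next lemma passes from the matrix order to the coordinatewise order.

**Lemma 4.3.** *Given $D,\alpha,M$, there are nonzero $v_1,\dots,v_m\in[-\frac12,\frac12]^D$ and $M'$ with the following property. Every $G\in\mathcal G_{\alpha,M}$ equals $\hat G\circ\mathsf v$ for some $\hat G:\mathbb R^m\to\mathbb R$ satisfying (3.1) with constant $M'$.*

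*Proof.* The compact set $\{(2M)^{-1}I\le q\le MI\}$ lies in the convex hull of finitely many positive definite matrices. Split these into rank-one terms, and rescale the resulting vectors to obtain the $v_j$. The matrices $v_jv_j^\intercal$ span $S^D$, so $\mathsf v$ has a linear left inverse $\mathsf w$.

For small $\kappa>0$, the matrix $\nabla G-\kappa\sum_jv_jv_j^\intercal$ stays in the compact set above. Hence, for some $\kappa'$, each value of $\nabla G$ has the form $\sum_j\lambda_jv_jv_j^\intercal$ with $\lambda\in[\kappa,\kappa']^m$. Let $\vartheta$ be the support function of this cube. Then $G(h')-G(h)\le\vartheta(\mathsf v(h'-h))$. It follows that
$$G_0(w)=\inf_{h\in S^D}\{G(h)+\vartheta(w-\mathsf v(h))\}$$
is finite and satisfies $G_0\circ\mathsf v=G$. Since $\vartheta$ is subadditive, $G_0$ is Lipschitz, with partial derivatives in $[\kappa,\kappa']$.

Mollify $G_0$ at scale $\delta^2$ in $\mathbb R^m$, and then at scale $\delta$ along $\mathsf v(S^D)$. Call the result $G_1$. Then $G_1\circ\mathsf v$ is a mollification at scale $\delta$ of $G+O(\delta^2)$, so its gradient is $\nabla G+O(\delta)$. For a small $\delta$ independent of $G$, the function
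$$\hat G=G_1+(G-G_1\circ\mathsf v)\circ\mathsf w$$
has the required properties. ∎

*Proof of Proposition 4.1.* Take the vectors of Lemma 4.3. The set $c(K)$ is compact in $(0,1)^m$. Restrict $\mathsf c^{-1}$ to a compact interval containing all $c_j(K)$. Extend it to a smooth function on $\mathbb R$ that has positive derivative and is affine near $\pm\infty$. After composing $\hat G$ with this function in each coordinate, we have $G=\hat G\circ c$ on $K$. The bounds (3.1) still hold for $\hat G$, with a constant independent of $G$.

Put $R_0(x)=\frac12|x|^2+\delta\Pi(x)$, and let $u_0$ be its Legendre transform on $\mathbb R^m$. Put $u_1=u_0+\varepsilon\hat G$, and let $R_1$ be the Legendre transform of $u_1$ on $\mathbb R^m$. For small $\delta$ and $\varepsilon$, all four functions are strongly convex, and $\nabla u_0$ and $\nabla u_1$ map $c(K)$ into $(0,1)^m$. Thus $R_0^\sharp$ and $R_1^\sharp$ are $C^1$ on $\mathbb R^m$, and $R_i^\sharp=u_i$ on $c(K)$.

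Define $\gamma=(R_0-R_1)/\varepsilon$. Since $R_0$ is quadratic,
$$\nabla\gamma(x)=\nabla^2R_0\,\nabla\hat G(c)\qquad\text{when }x=\nabla u_1(c).$$
Here $\nabla^2R_0=I+O(\delta)$. So $\gamma$ satisfies (3.1), with a constant that is uniform in $G$ and in small $\delta,\varepsilon$. Fix such a $\delta$, and take $\varepsilon\le\delta/\Lambda$. By Proposition 3.1, for every $r\in\mathbb R$,
$$\min(R_0,R_1+r)=\tfrac12|x|^2+\delta\Pi-(\varepsilon\gamma-r)_+\in\mathcal E.$$

The $\sharp$-transform of this function is $R_0^\sharp+(R_1^\sharp-R_0^\sharp-r)_+$. Apply Lemma 4.2, and average over $r\in[-m\eta,m\eta]$. Up to a constant, $\mathcal F$ contains
$$\frac1m\Big(\sum_j(\mathsf v_j-c_j)+R_0^\sharp(c)\Big)+\phi_\eta\Big(\frac{R_1^\sharp(c)-R_0^\sharp(c)}m\Big).$$
This function is $C^1$ on $S^D_+$. On $K$, its second term equals $\phi_\eta(\varepsilon G/m)$. Its first term is independent of $G$ and smooth near $K$, with gradient
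$$\frac1m\sum_j\Big(1-\mathsf c'(\mathsf v_j)\big(1-\partial_ju_0(c)\big)\Big)v_jv_j^\intercal\in S^D_{++}.$$
Cut off the first term to define $\psi_0$, and rename $\varepsilon/m$ as $\varepsilon$. ∎

## 5. Phase boundaries

**Proposition 5.1.** *Let $t,G,K$ be as in Theorem 1.2(1). There is $\psi\in\mathcal F^1$ for which (1.1) gives $f(t,\cdot)=f_0+\varepsilon G_+$ near $K$, with $f_0$ smooth and $\varepsilon>0$.*

Write $f_\psi$ to display the initial condition in (1.1). By the homogeneity of $\mathsf H$,
$$f_{\rho\psi}(t,h)=\rho f_\psi(\rho^{p-1}t,h).\tag{5.1}$$
Since $\rho\mathcal F^1\subset\mathcal F^1$ for $0<\rho\le1$, it suffices to work at a small time $\tau\le t$ of our choice.

We use the classical method of characteristics on all of $S^D$. Suppose that $\|\nabla\varphi\|_{1,\alpha}$ is bounded and $|\tau|$ is small. Then $k\mapsto h=k-\tau\nabla\mathsf H(\nabla\varphi(k))$ is a diffeomorphism, within $O(\tau)$ of the identity in $C^{1,\alpha}$. With $q=\nabla\varphi(k)$, set
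$$T_\tau\varphi(h)=\varphi(k)+q\cdot(h-k)+\tau\mathsf H(q).$$
The right side is stationary in $(k,q)$. Hence $\nabla T_\tau\varphi(h)=\nabla\varphi(k)$, and it follows that $T_\tau T_{-\tau}\varphi=\varphi$. The difference $T_\tau\varphi-\varphi$ is uniformly $O(\tau)$ and stays bounded in $C^{2,\alpha}$. By interpolation,
$$\lim_{\tau\to0}\|T_\tau\varphi-\varphi\|_{2,\alpha/2}=0,\tag{5.2}$$
uniformly for $\|\nabla\varphi\|_{1,\alpha}$ bounded.

*Proof of Proposition 5.1.* **Step 1.** We run the two desired phases backward in time. Choose compact sets $K',K''\subset S^D_{++}$ with $K\subset\operatorname{int}K'$ and $K'\subset\operatorname{int}K''$. Choose $M'$ so that $\mathcal G_{\alpha/2,M'}$ contains a $C^{2,\alpha/2}$ neighborhood of $G$. Let $\psi_0$ and $\varepsilon$ be given by Proposition 4.1 for $(\alpha/2,M',K'')$. Define
$$f_0=T_\tau\psi_0,\qquad\tilde G=\varepsilon^{-1}\big(T_{-\tau}(f_0+\varepsilon G)-\psi_0\big),\qquad\psi_\beta=\psi_0+\beta\varepsilon\tilde G\quad(0\le\beta\le1).$$
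By (5.2), $\tilde G\in\mathcal G_{\alpha/2,M'}$ for small $\tau>0$. By construction, $T_\tau\psi_1=f_0+\varepsilon G$.

**Step 2.** For $h\in K'$, let $k_\beta$ solve $k=h+\tau\nabla\mathsf H(\nabla\psi_\beta(k))$. For small $\tau$, it lies in $\operatorname{int}K''$. Stationarity and implicit differentiation give
$$\partial_\beta T_\tau\psi_\beta(h)=\varepsilon\tilde G(k_\beta),$$
$$\partial_\beta^2T_\tau\psi_\beta(h)=\tau\varepsilon^2\,\nabla^2\mathsf H\big(\nabla\psi_\beta(k_\beta)\big)\big(\nabla\tilde G(k_\beta),\nabla\tilde G(k_\beta)\big)+O(\tau^2).$$
Both gradients range over a fixed compact subset of $S^D_{++}$. By (2.2), the second derivative is at least $\kappa\tau$ for some $\kappa>0$, once $\tau$ is small. Fix such a $\tau$, and let $\eta=\kappa\tau/4$. For every $h\in K'$, the function
$$\Theta(\beta)=T_\tau\psi_\beta(h)+\eta\beta(1-\beta)$$
is convex on $[0,1]$.

**Step 3.** Take $\psi\in\mathcal F^1$ equal to $\psi_0+\phi_\eta(\varepsilon\tilde G)+b$ on $K''$, where $b$ is a constant. Let $h\in K'$, and let $(k,q)$ be a maximizing pair in Lemma 2.3 at time $\tau$. Since $\mathcal F$ is uniformly Lipschitz, we may assume that $\tau$ was chosen small enough to force $k\in\operatorname{int}K''$.

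Put $\beta=\phi_\eta'(\varepsilon\tilde G(k))$. Then $\nabla\psi(k)=\nabla\psi_\beta(k)$, so $k=k_\beta$. By (4.1) and convexity,
$$f(\tau,h)=\Theta(\beta)+b\le\max\{\Theta(0),\Theta(1)\}+b.$$

Conversely, suppose that $\Theta(1)\ge\Theta(0)$. Then $\Theta'(1)\ge0$, which means $\varepsilon\tilde G(k_1)\ge\eta$. Thus $\psi$ and $\psi_1+b$ have the same value and gradient at $k_1$. Lemma 2.3 gives $f(\tau,h)\ge\Theta(1)+b$. If instead $\Theta(0)\ge\Theta(1)$, then $\Theta'(0)\le0$, so $\varepsilon\tilde G(k_0)\le-\eta$. In the same way, $f(\tau,h)\ge\Theta(0)+b$.

We have shown that $f(\tau,\cdot)=f_0+b+\varepsilon G_+$ on $K'$. The scaling (5.1) finishes the proof. ∎

## 6. Smooth limits

**Proposition 6.1.** *Let $t>0$ and $h_0\in S^D_{++}$. A $C^2$ function that occurs at $(t,h_0)$ has its Hessian at $h_0$ in $\mathcal H$. The interior of $\mathcal H$ is nonempty, and every $C^{2,\alpha}$ function whose Hessian at $h_0$ lies in this interior occurs at $(t,h_0)$.*

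*Proof.* **Step 1.** Let $\mathsf C$ be the posterior covariance of the $ND$ entries of $\mathbf x$. We use the Hessian formula for Gaussian channels ([20]; see also the proof of [9, Lemma 2.3]):
$$\nabla^2\bar F_N(t,h)(a,a)=\frac2N\,\mathbb E\operatorname{tr}\big[(\mathsf C(I_N\otimes a))^2\big].\tag{6.1}$$
This form belongs to $\mathcal H$. Mollifying in $h$ and passing to the limit proves the first claim. The argument also applies at $t=0$.

**Step 2.** Let $K\subset S^D_{++}$ be a closed ball centered at $h_0$. Call $\varphi\in C_c^\infty(S^D)$ *flexible* if, whenever $\|w\|_{2,\alpha/2}$ is small enough, $\varphi+w$ agrees on $K$ with an element of $\mathcal F^1$, up to a constant.

Apply Proposition 4.1 to $G(h)=\operatorname{tr}h+w(h)+b$, with $b$ so large that $\varepsilon G\ge\eta$ on $K$. This gives a flexible function $\varphi_0$. By Proposition 2.1 and Step 1, $\nabla^2\varphi_0(h_0)$ is an interior point of $\mathcal H$.

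**Step 3.** Every $\mathsf C\in S_+^{nD}$ is the covariance of a bounded random matrix $X$. By (6.1) and dominated convergence, $\lambda^{-4}\nabla^2\psi_{\lambda X}(h_0)$ tends to $2/n$ times the form (1.3) as $\lambda\to0$. The convex cone generated by the forms $\nabla^2\psi_X(h_0)$ is thus dense in $\mathcal H$, so it contains $\operatorname{int}\mathcal H$.

Let $\nabla^2g(h_0)\in\operatorname{int}\mathcal H$. For small $\kappa>0$, the form $\nabla^2(g-\kappa\varphi_0)(h_0)$ is a finite positive combination of forms $\nabla^2\psi_X(h_0)$. Normalize the coefficients, including $\kappa$, to have sum one, and cut off outside $K$. Since $\mathcal F^1$ is convex, we obtain a flexible $\varphi_1$ with $\nabla^2\varphi_1(h_0)=\varepsilon\nabla^2g(h_0)$ for some $\varepsilon>0$.

**Step 4.** Choose an affine function $\ell$ such that $\varepsilon g+\ell-\varphi_1$ vanishes at $h_0$, together with its first two derivatives. Multiply this difference by a cutoff at scale $r$ around $h_0$, and call the product $w$. Then $\|w\|_{2,\alpha/2}=O(r^{\alpha/2})$.

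Fix a small $r$ and put $\varphi=\varphi_1+w$. By (5.2) and flexibility, for small $\tau$ the function $T_{-\tau}\varphi$ agrees on $K$ with some $\psi\in\mathcal F^1$, up to a constant. For $h$ near $h_0$, every solution in Lemma 2.3 has $k\in\operatorname{int}K$, and so it is the unique solution used to define $T_\tau T_{-\tau}\varphi(h)$. Hence $f_\psi(\tau,\cdot)-\varphi$ is constant near $h_0$. We conclude with (5.1) and Proposition 2.1. ∎

**Proposition 6.2.** *In the model $\mathsf H(q)=|q|^2$, with $D$ part of the input, it is undecidable whether a rational quadratic form occurs at $(1,I)$.*

A matrix is *completely positive semi-definite* (cpsd) if it equals $(B_d\cdot B_e)_{d,e}$ for positive semi-definite matrices $B_d$ of some common size. Consider a two-player nonlocal game with rational data. Index matrices by the pairs (question, answer) of both players. Call such a matrix *normalized* if each block indexed by two questions has sum one. The winning probability is a rational linear function $\ell$ of the entries that pair the two players. We use two known results.

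- The entangled value of the game is the supremum of $\ell$ over normalized cpsd matrices [22].
- No algorithm distinguishes games of entangled value $1$ from games of entangled value at most $\frac12$ [13].

*Proof of Proposition 6.2.* **Step 1.** For a quadratic form $u$ on $S^D$, let $\mathsf M(u)$ be the matrix of its restriction to diagonal matrices. If $u$ is given by (1.3), then $\mathsf M(u)$ is cpsd, with $B_d=\mathsf C^{1/2}(I_n\otimes e_de_d^\intercal)\mathsf C^{1/2}$. Every cpsd matrix arises in this way: group the coordinates by $d$, and let $\mathsf C$ have blocks $B_d^{1/2}B_e^{1/2}$. Also, every $u\in\mathcal H$ satisfies
$$0\le u(a)\le u(I)|a|^2.\tag{6.2}$$

Suppose that $u\in\mathcal H$ and that $\mathsf M(u)$ is normalized. We claim that $\ell(\mathsf M(u))$ is at most the value of the game. Approximate $\mathsf M(u)$ by Gram matrices of positive semi-definite $B_{x,a}$, where $x$ is a question and $a$ an answer. The sums $K_x=\sum_aB_{x,a}$ satisfy $K_x\cdot K_{x'}\to1$, so $|K_x-K_{x'}|\to0$. For a fixed question $x_0$, the matrix
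$$K=K_{x_0}+\sum_x\big((K_x-K_{x_0})^2\big)^{1/2}$$
dominates each $K_x$, and $|K-K_x|\to0$. For each $x$, add $K-K_x$ to one $B_{x,a}$. Then divide all the matrices by $|K|$. The new Gram matrices are normalized and have the same limit, which proves the claim.

**Step 2.** Suppose that occurrence is decidable. We can then enumerate the open sets $u-\Delta$, where $u$ is a rational form that does not occur, and $\Delta$ is the interior of a simplex whose vertices are rational forms that occur.

These sets have union $\mathcal H^c$. Indeed, $\Delta\subset\operatorname{int}\mathcal H$ by Proposition 6.1. If $u-\Delta$ met $\mathcal H$, then $u$ would lie in $\operatorname{int}\mathcal H$ and would occur. Conversely, let $w\notin\mathcal H$. Choose rational vertices in $\operatorname{int}\mathcal H$, close to zero, so that $w+\Delta$ is nonempty and avoids $\mathcal H$. Any rational $u\in w+\Delta$ gives $w\in u-\Delta$.

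**Step 3.** Given a game, let $\mathcal K$ be the set of forms satisfying (6.2) for which $\mathsf M(u)$ is normalized and $\ell(\mathsf M(u))\ge\frac34$. Normalization fixes $u(I)$, so $\mathcal K$ is compact and semialgebraic. By Step 1, it meets $\mathcal H$ if the value is $1$, and avoids $\mathcal H$ if the value is at most $\frac12$.

Search for a finite cover of $\mathcal K$ by the sets of Step 2. Each candidate can be tested by Tarski's decision procedure. In parallel, search for a finite-dimensional strategy that wins with probability greater than $\frac12$. In each of the two cases, exactly one search terminates, and it identifies the case. This contradicts [13]. ∎

## 7. Failure of short-time regularity

**Proposition 7.1.** *There is $\psi\in\mathcal F^1$ such that $\nabla\psi$ is Hölder continuous of every order less than one, and $\Sigma_t$ is dense in $S^D_+$ for all $t>0$.*

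*Proof.* Let $(r_i)$ be dense in $[0,D]$. Let $\nu$ be the probability measure on $[0,D]$ with density proportional to $\sum_i2^{-i}\log(D/|r-r_i|)$. This density belongs to every $L^s$ with $s<\infty$, and it is essentially unbounded on each subinterval. Its distribution function $\Phi$ is therefore Hölder of every order less than one, and Lipschitz on no subinterval of $[0,D]$.

Take $m=D$ and $v_j=e_j/2$. Choosing $V_0=0$ in the flag systems that approximate $\bar x$ shows that $(\bar x,\bar x-r)\in\mathcal P$. By Lemma 3.2, $R(x)=\min(\bar x,r)$ belongs to $\mathcal E$. Since $0\le c_j<1$, we have $R^\sharp(c)=(\bar c-r)_+$. Lemma 4.2 and averaging give the element
$$\psi(h)=\frac1D\Big(\frac{\operatorname{tr}h}4-\bar c(h)+\int(\bar c(h)-r)_+\,d\nu(r)\Big)$$
of $\mathcal F$. Its gradient is
$$\nabla\psi=\frac1D\Big(\frac I4-\big(1-\Phi(\bar c)\big)\nabla\bar c\Big).\tag{7.1}$$
The map $\nabla\bar c$ is Lipschitz, positive definite and at most $I/4$. So $\nabla\psi$ has the stated regularity, and it is positive definite on $S^D_{++}$.

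Suppose that $t>0$ and that $f(t,\cdot)$ is differentiable on a nonempty open set $O\subset S^D_{++}$. By convexity, $q(h)=\nabla f(t,h)$ is continuous there. Put $k(h)=h+t\nabla\mathsf H(q(h))$. Lemma 2.3 gives $q=\nabla\psi(k)$, so $h$ can be recovered from $k$. By invariance of domain, $k(O)$ is open. For two points of $O$, convexity gives $(h'-h)\cdot(q'-q)\ge0$, that is,
$$(k'-k)\cdot(q'-q)\ge t\big(\nabla\mathsf H(q')-\nabla\mathsf H(q)\big)\cdot(q'-q).\tag{7.2}$$

Choose a compact segment in $k(O)$ parallel to $I$. The function $\Phi\circ\bar c$ is not Lipschitz on it. We can thus find $k_l,k_l'$ on the segment, converging to a common point $k_\infty$, with
$$\frac{\Phi(\bar c(k_l'))-\Phi(\bar c(k_l))}{|k_l'-k_l|}\longrightarrow\infty.$$
By (7.1), the corresponding gradients satisfy $|q_l'-q_l|/|k_l'-k_l|\to\infty$. The direction of $q_l'-q_l$ tends to $a=\nabla\bar c(k_\infty)/|\nabla\bar c(k_\infty)|\in S^D_{++}$. Divide (7.2) by $|q_l'-q_l|^2$ and pass to the limit. We obtain
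$$0\ge t\,\nabla^2\mathsf H(\nabla\psi(k_\infty))(a,a),$$
which contradicts (2.2). ∎
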